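# Offline Reinforcement Learning in Time-Homogeneous MDPs: Sample Complexity and an Unavoidable Burn-In Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Shi, Chen, Chi and Wei proved that $\widetilde O(H^3SC^\star_{\mathsf{clipped}}/\varepsilon^2)$ logged episodes suffice to learn an $\varepsilon$-optimal policy in a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. When the transition kernel may change at every step, this is minimax optimal without burn-in cost. We ask how far the bound can be improved when the kernel and the reward do not change. In other data models, this assumption saves a factor of $H$.

For $\varepsilon$ up to order $H^{2/3}$, we show that the minimax number of episodes is, up to logarithmic factors,

$$
\begin{cases}
H^2\min\{A,H\}\,SC^\star/\varepsilon^2 & \text{(single-policy concentrability)},\\
H^2\min\{SA,H\}\,SC^\star_{\mathsf{clipped}}/\varepsilon^2 & \text{(clipped concentrability)}.
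\end{cases}
$$

We then prove that no algorithm attains the first rate on the entire $\varepsilon$-range. Even with two actions, $\widetilde\Omega(H^{7/6}SC^\star/\varepsilon)$ episodes are necessary when $S\ge H$. A burn-in cost polynomial in $H$ is therefore unavoidable, although the episodes are independent and come from one Markov policy. The corresponding term of our upper bound has exponent $4/3$.

## 1 Introduction

Offline reinforcement learning (RL) learns a policy from trajectories recorded under another policy. For tabular MDPs, Li et al. (2024) proved a minimax-optimal guarantee with three notable features. It does not grow with the number of actions. It holds with a clipped concentrability coefficient, which can be $S$ times smaller than the usual one. It also has no *burn-in cost*: the rate that is optimal as $\varepsilon\to0$ holds at every accuracy level.

Their finite-horizon theory allows a different kernel at each step. Many episodic tasks have a single kernel, so transitions from all $H$ steps can be pooled. This suggests that $\widetilde O(H^2SC^\star/\varepsilon^2)$ episodes should suffice, with the three features intact. We show that each feature is incompatible with this saving.

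### 1.1 Challenges: changing actions and clustered visits

- *Changing actions.* The optimal action at a state depends on the time remaining. Data that cover the optimal policy can be spread over many state-action pairs, leaving little to pool.
- *Clustered visits.* Concentrability controls expected visit counts. A pair can have a large expected count because a few episodes visit it many times. It may then be absent from a typical dataset.

### 1.2 What prior works leave open

Under uniform coverage, time-homogeneity does save a factor of $H$. If every pair has behavior occupancy at least $d_m$, the leading term is $\widetilde O(H^2/(d_m\varepsilon^2))$ episodes (Yin, Bai and Wang, 2021; Yin and Wang, 2021; Ren et al., 2021).

Under single-policy coverage, the hard instances of Xie et al. (2021) and Li et al. (2024) change their kernel with the step. Storing the step in the state makes them homogeneous, but multiplies $S$ by $H$. For $C^\star$, this gives only $\Omega(H^2SC^\star/\varepsilon^2)$. We know of no published result that closes the remaining factor of $H$, or that decides whether a burn-in cost is needed.

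### 1.3 Main contributions

Write $\bar A=\min\{A,H\}$.

- **An unavoidable burn-in cost.** Every algorithm needs $\widetilde\Omega(H^{7/6}SC^\star/\varepsilon)$ episodes (Theorem 3).
- **The leading term.** Homogeneity saves at most a factor $H/\bar A$ under $C^\star$. It saves nothing under $C^\star_{\mathsf{clipped}}$ once $SA\ge H$ (Theorem 2).
- **An upper bound that matches the leading term.** One algorithm attains both rates, with an additional term of order $H^{4/3}\bar A^{2/3}SC/\varepsilon$, where $C$ is the coefficient in use (Theorem 1).

| Result | Kernel | Coefficient $C$ | Episodes, up to logarithms |
|---|---|---|---|
| Li et al. (2024) | step-dependent | either | $H^3SC/\varepsilon^2$ |
| Upper bound (Theorem 1) | homogeneous | $C^\star$ | $H^2\bar ASC/\varepsilon^2+H^{4/3}\bar A^{2/3}SC/\varepsilon$ |
| Lower bound (Theorems 2, 3) | homogeneous | $C^\star$ | $H^2\bar ASC/\varepsilon^2+H^{7/6}SC/\varepsilon$ |
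| Both bounds (Theorems 1, 2), $S\ge H^{1/3}$ | homogeneous | $C^\star_{\mathsf{clipped}}$ | $H^2\min\{SA,H\}SC/\varepsilon^2$ |

*Table 1. The theorems state the parameter ranges.*

### 1.4 Notation

We write $z=(s,a)$ for a state-action pair and $P_z$ for its next-state distribution. The mean and variance of $f$ under $P_z$ are $P_zf$ and $\mathsf{Var}_z(f)$. A *node* is a step-state pair $(h,s)$. The symbols $c,c_0,c_1,\dots$ denote positive universal constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants.

## 2 Algorithm and theory: time-homogeneous finite-horizon MDPs

### 2.1 Models and assumptions

**The MDP.** The kernel $P$ is unknown, the reward $r:\mathcal S\times\mathcal A\to[0,1]$ is known, and neither depends on the step. Policies are Markov, and may be randomized and step-dependent. The value of $\pi$ from step $h$ is $V_h^\pi$. Fix a test distribution $\rho$ and a deterministic optimal policy $\pi^\star$, and let $d_h^\star$ be the resulting occupancy distribution at step $h$.

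**Offline data.** We observe $K$ independent trajectories $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ of an unknown Markov policy $\pi^{\mathsf b}$, started from $\rho^{\mathsf b}$. Its occupancy distributions are $d_h^{\mathsf b}$. This is the episodic data model of Li et al. (2024).

**Definition 1** (Rashidinejad et al., 2021; Xie et al., 2021; Li et al., 2024). With $0/0=0$, let

$$
C^\star=\max_{h,z}\frac{d_h^\star(z)}{d_h^{\mathsf b}(z)},
\qquad
C^\star_{\mathsf{clipped}}=\max_{h,z}\frac{\min\{d_h^\star(z),1/S\}}{d_h^{\mathsf b}(z)}.
$$

One has $1/S\le C^\star_{\mathsf{clipped}}\le C^\star$. If several policies are optimal, a bound such as $C^\star\le C$ means that it holds for some deterministic optimal policy.

**Goal.** We seek a policy $\widehat\pi$ that is $\varepsilon$-optimal, meaning $V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le\varepsilon$.

### 2.2 Algorithm: pessimistic value iteration with dyadic increments

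The algorithm takes a failure probability $\delta$. It does not use $\varepsilon$, $\rho$ or either coefficient. Put

$$
L=\log\frac{2KHSA}{\delta},\qquad J=\lceil\log_2(KH)\rceil+1\le3L.
$$

**Stage 1: subsampling by medians.** Let $B$ be the smallest odd integer at least $8\log(6SA/\delta)$. Form $2B$ groups of $\kappa=\lfloor K/(2B)\rfloor$ episodes. Let $N(z)$ be the median, over the first $B$ groups, of the number of visits to $z$ in a group. Keep the first $N(z)$ transitions from $z$ in the last $B$ groups. If there are too few, return any policy.

**A lower estimate of a mean.** For $D\in[0,m]^S$, the routine $\mathsf{Lower}(z,D,m,\eta)$ returns $0$ if $m\le\eta$. Otherwise it uses previously unread samples from $P_z$ as follows.

1. Read $\lceil c_0Lm/\eta\rceil$ pairs $(s',s'')$. Let $\widehat\sigma^2$ be the average of $(D(s')-D(s''))^2/2$.
2. Read $\lceil c_0L(\widehat\sigma^2+m\eta)/\eta^2\rceil$ more samples. Return their average of $D$, minus $\eta$.

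**Stage 2: value iteration.** Split the samples of each $z$ into $J$ batches of size $\lfloor N(z)/J\rfloor$. Batch $j\in\{0,\dots,J-1\}$ has accuracy $\eta_j=2^{-j}H$. It is *live* until a call asks for more samples than it has left. A *dyadic interval* is $I=(t-2^i,t]$, where $2^i$ divides $t$ and $1\le t\le H$.

Set $v_0=0$ and $G_0=0$. For $t=1,\dots,H$:

1. Set
$$
v_t(s)=\min\Big\{v_{t-1}(s)+1,\ \max_a\big[r(s,a)+G_{t-1}(s,a)\big]\Big\},
$$
and let $\widehat\pi_{H+1-t}(s)$ attain the maximum.
2. For each dyadic $I=(t',t]$, put $D_I=v_t-v_{t'}$. For every $z$ and live batch $j$, compute $\mu_{z,j,I}=\mathsf{Lower}(z,D_I,|I|,\eta_j)$ from that batch.
3. Let $G_t(z)$ be the largest of $G_{t-1}(z)$ and the sums $\sum_I\mu_{z,j,I}$ for live $j$. Here $I$ ranges over the partition of $(0,t]$ given by the binary expansion of $t$.

Since $G_t$ is nondecreasing, $0\le v_t-v_{t-1}\le1$. Hence $0\le D_I\le|I|$, as the routine requires.

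### 2.3 Performance guarantees

**Theorem 1.** Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, and take $c_0$ and then $c$ large enough. With probability at least $1-\delta$, the algorithm returns an $\varepsilon$-optimal policy if either

$$
K\ge cSC^\star\left(\frac{L^6H^2\bar A}{\varepsilon^2}+\frac{LH^{4/3}\bar A^{2/3}}{\varepsilon}\right)
$$

or

$$
K\ge cSC^\star_{\mathsf{clipped}}\left(\frac{L^6H^2\min\{SA,H\}}{\varepsilon^2}+\frac{LH^{4/3}\bar A^{2/3}}{\varepsilon}\right).
$$

Section 4 contains the proof. The next two theorems, proved in Appendix B, allow the learner to know $r$, $\rho$, $\varepsilon$ and the bound $C$. In both, $c$ is a sufficiently small universal constant.

**Theorem 2.** Let $H\ge8$, $S\ge2$, $A\ge2$ and $0<\varepsilon\le cH/\log(2\bar A)$. In each case below, every learner fails to be $\varepsilon$-optimal with probability at least $1/15$ on some time-homogeneous instance with the stated coverage.

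(a) $C^\star\le C$, where $C\ge40$ and

$$
K\le\frac{cH^2\bar ASC}{\varepsilon^2\log(2\bar A)}.
$$

(b) $C^\star_{\mathsf{clipped}}\le C$, where $C\ge40/S$ and

$$
K\le\frac{cH^2\min\{SA,H\}SC}{\varepsilon^2\log(2\bar A)}.
$$

**Theorem 3.** Let $H\ge1/c$, $S\ge H$, $A\ge2$, $C\ge2$ and $0<\varepsilon\le H/60$. If

$$
K\le\frac{cH^{7/6}SC}{\varepsilon\log^{7/3}H},
$$

then every learner fails to be $\varepsilon$-optimal with probability at least $1/7$ on some time-homogeneous instance with $C^\star\le C$.

**Implications.** We suppress logarithms here.

- *Optimal sample complexities.* Within their common range, Theorems 1 and 2 match under both coefficients when $\varepsilon\le H^{2/3}\bar A^{1/3}$. Under clipped coverage, they match throughout that range if $S\ge H^{1/3}$.

- *When the earlier bound cannot be improved.* The bound $H^3SC/\varepsilon^2$ remains optimal for homogeneous MDPs under $C^\star$ when $A\ge H$, and under $C^\star_{\mathsf{clipped}}$ when $SA\ge H$.

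- *Burn-in is necessary.* Take $A=2$ and $S\ge H$. For large $K$, the minimax error is $H\sqrt{SC/K}$. Without burn-in, this formula would hold from $K\approx SC$ onward. Theorem 3 shows that the error stays of order $H$ until $K\approx H^{1/6}SC$, and exceeds the formula until $K\approx H^{1/3}SC$. Theorem 1 shows that the formula holds from $K\approx H^{2/3}SC$.

**The idea behind Theorem 3.** The optimal policy sends probability mass one way along a path. The behavior policy covers this flow with a symmetric random walk, in which a few episodes cross the middle edge many times. A path of length $k$ lowers the chance of observing that edge by a factor $k$. It also uses $k$ states, so nothing is gained per state.

A step-dependent behavior policy can reuse one path of length $k$ in each of the $k$ gaps of another path. This imitates a path of length $k^2$ with $\widetilde O(k)$ states and $\widetilde O(k^6)$ steps. The gain per state is therefore about $k\approx H^{1/6}$.

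## 3 Related works

**Offline RL.** Section 1.2 lists the closest results, and Chen et al. (2026) survey the area. Stage 1 adapts the two-fold subsampling of Li et al. (2024). We use medians because pooled counts need not concentrate.

**Time-homogeneous MDPs.** For the factor $H$ saved online, see Azar, Osband and Munos (2017) and Domingues et al. (2021). The preprint arXiv:2612.20059 studies optimal model-free learning of homogeneous MDPs from a simulator. We claim no priority for what Proposition 1 below implies in that setting.

**Techniques.** Stage 2 combines monotone lower estimates (Sidford et al., 2018), truncated increments (Jin et al., 2024), and two-stage mean estimation (Dagum et al., 2000). Theorem 2 uses the survival instance of Azar, Munos and Kappen (2013). For $S\gtrsim H$, its part (b) is close to an unrolled version of the hard instance of Li et al. (2024).

The exponent $1/3$ in Lemma 3 is the one found by Braverman, Garg and Zamir (2021) for the coin problem in branching programs. Martingales with few values at each time were studied earlier by Sonin (see Sonin, 2008). We need a version for rare events, and prove it directly.

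## 4 Analysis: the upper bound

### 4.1 Preliminary facts

Let $n(z)$ be the smallest integer such that a group of $\kappa$ episodes visits $z$ at most $n(z)$ times with probability at least $1/4$. Appendix A proves the following lemmas.

**Lemma 1.** With probability at least $1-\delta/2$, Stage 1 finds enough transitions, and $N(z)\ge n(z)$ for every $z$.

**Lemma 2.** Given independent samples, with probability at least $1-4e^{-4L}$ the routine $\mathsf{Lower}(z,D,m,\eta)$ returns a value in $[P_zD-2\eta,P_zD]$ and reads at most $c_1L(\mathsf{Var}_z(D)/\eta^2+m/\eta)$ samples.

**Lemma 3.** Let $s_1,\dots,s_{H+1}$ be a finite, possibly inhomogeneous Markov chain. Let $X_h=f_h(s_h)\in[0,1]$ be a supermartingale with $\mathbb EX_1\le p$ and $X_{H+1}=0$. For any set $\mathcal M$ of nodes at which $f_h(s)\ge1/8$,

$$
\sum_{(h,s)\in\mathcal M}\mathbb E\big[(X_h-X_{h+1})_+\mathbf 1\{s_h=s\}\big]\le5p|\mathcal M|^{1/3}.
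$$

### 4.2 Learning from independent samples

Write $z_h^\star(s)=(s,\pi_h^\star(s))$. Let $\mathbb P^\star$ and $\mathbb E^\star$ refer to a trajectory of $\pi^\star$ from $\rho$. For a set $\mathcal B$ of nodes, define

$$
\Lambda(\mathcal B,N)=\sum_{(h,s)\notin\mathcal B}\frac{d_h^\star(s)}{N(z_h^\star(s))}.
$$

**Proposition 1.** Run Stage 2 on independent samples with fixed counts $N(z)\le KH$. Let $\mathcal B$ contain every node with $N(z_h^\star(s))=0$, and put $\Lambda=\Lambda(\mathcal B,N)$. With probability at least $1-\delta/2$,

$$
V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\lesssim H\,\mathbb P^\star(\text{visit }\mathcal B)+H\sqrt{L^5\Lambda}+HL^5\Lambda.
$$

*Proof.* Extend each batch to an infinite independent sequence for the analysis. Each call is determined by samples already read, and there are at most $2HSAJ$ calls. Thus Lemma 2 holds for all calls with probability at least $1-\delta/2$. We work on this event.

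**Step 1: an error bound uniform in $t$.** Summing over dyadic intervals, define

$$
W(z)=\sum_I\mathsf{Var}_z(D_I),\qquad
e(z)=c_2\left(L^2\sqrt{\frac{W(z)}{N(z)}}+\frac{L^4H}{N(z)}\right),
$$

with $e(z)=\infty$ if $N(z)=0$. We claim that

$$
P_zv_t-e(z)\le G_t(z)\le P_zv_t\qquad\text{for all }t. \tag{1}
$$

The upper bound follows from Lemma 2 and the monotonicity of $v_t$. The lower bound is trivial if $e(z)\ge H$.

Otherwise $N(z)\ge2J$, and some batch has $\eta_j\in(e(z)/(4J),e(z)/(2J)]$. Since $\sum_I|I|\le HJ$, this batch is asked for at most

$$
c_1L\left(\frac{W(z)}{\eta_j^2}+\frac{HJ}{\eta_j}\right)\le\frac{N(z)}{2J}
$$

samples, provided $c_2$ is large. It therefore stays live. Each of its sums has at most $J$ terms, so its error is at most $2J\eta_j\le e(z)$. This proves (1).

**Step 2: Bellman inequalities.** The upper bound in (1) gives $v_t\le V^{\widehat\pi}_{H+1-t}$ by induction. For every $z=(s,a)$ and $t\ge1$, we also have

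$$
v_t(s)\ge r(z)+P_zv_{t-1}-e(z). \tag{2}
$$

If the minimum defining $v_t(s)$ is attained by its second argument, as it is for $t=1$, this follows from (1). Otherwise $v_t(s)=v_{t-1}(s)+1$, and (2) follows by induction because $v_{t-1}\le v_{t-2}+1$.

Let $\tau$ be the first step at which the trajectory visits $\mathcal B$, or $H+1$ if there is none. Put $\mathcal E=\mathbb E^\star\sum_{h<\tau}e(z_h)$. Iterating (2) gives

$$
V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le H\,\mathbb P^\star(\text{visit }\mathcal B)+\mathcal E. \tag{3}
$$

**Step 3: bounding $\mathcal E$.** Fix $t$ and let $u_t(z)=P_zv_t-v_t(s)$. Inequality (2) gives $u_t\le1+e$, while telescoping gives $\mathbb E^\star\sum_{h<\tau}u_t(z_h)\ge-H$. Hence

$$
\mathbb E^\star\sum_{h<\tau}|u_t(z_h)|\le3H+2\mathcal E.
$$

For $I=(t',t]$, the bound $0\le D_I\le|I|$ implies

$$
\mathsf{Var}_z(D_I)\le P_z(D_I^2)-D_I(s)^2+2|I|\,|u_t(z)-u_{t'}(z)|.
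$$

The first difference telescopes along the trajectory. The expected sum over $h<\tau$ is therefore at most $|I|(13H+8\mathcal E)$. Summing over $I$ and applying Cauchy–Schwarz,

$$
\mathcal E\le c_2L^2\sqrt{\Lambda HJ(13H+8\mathcal E)}+c_2L^4H\Lambda.
$$

Thus $\mathcal E\lesssim H\sqrt{L^5\Lambda}+HL^5\Lambda$. Substitute this into (3). ∎

### 4.3 Controlling clustered visits

**Proposition 2.** There is a deterministic set $\mathcal B$, containing every node with $n(z_h^\star(s))=0$, such that for $C=C^\star$,

$$
\mathbb P^\star(\text{visit }\mathcal B)\lesssim\frac{SC\bar A^{2/3}H^{1/3}}{\kappa},
\qquad
\Lambda(\mathcal B,n)\lesssim\frac{SC\bar A}{\kappa}.
$$

If $\kappa>24SC^\star_{\mathsf{clipped}}$, both bounds hold for $C=C^\star_{\mathsf{clipped}}$, with $\bar A$ replaced by $\min\{SA,H\}$ in the second.

*Proof.* Put $p=3/\kappa$. Let $\mathcal Z$ be the set of all pairs $z_h^\star(s)$, so that $|\mathcal Z|\le S\bar A$.

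**Step 1: one supermartingale for each pair.** For $z\in\mathcal Z$, let $\bar n(z)=\max\{n(z),1\}$ and $\beta=e^{-1/\bar n(z)}$. Let $Y_h$ count the visits to $z$ at steps $h,\dots,H$. Under the behavior policy, define

$$
f_h^z(s)=\mathbb E^{\mathsf b}\big[1-\beta^{Y_h}\mid s_h=s\big].
$$

Then $f_h^z(s_h)$ is a supermartingale that ends at zero. Independence of the episodes and the definition of $n(z)$ give $(1-\mathbb E^{\mathsf b}f_1^z)^\kappa\ge1/(4e)$. Hence $\mathbb E^{\mathsf b}f_1^z\le p$. Adding the expected decrements gives

$$
\sum_h d_h^{\mathsf b}(z)(1-\beta)(1-P_zf_{h+1}^z)\le p.
$$

Call $(h,s)$ *clustered* if $P_zf_{h+1}^z>1/2$ for $z=z_h^\star(s)$. Since $1-\beta\ge1/(2\bar n(z))$, each $z=(s,a)\in\mathcal Z$ satisfies

$$
\sum_{\substack{h:\ z_h^\star(s)=z\\(h,s)\text{ not clustered}}}d_h^{\mathsf b}(z)\le4p\,\bar n(z). \tag{4}
$$

Let $\mathcal B$ consist of the clustered nodes and the nodes with $n(z_h^\star(s))=0$. By (4), $\Lambda(\mathcal B,n)\le4pC|\mathcal Z|$. Also by (4), the probability that $\pi^\star$ visits a non-clustered node of $\mathcal B$ is at most $4pC|\mathcal Z|$.

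**Step 2: visits to clustered nodes force a decrease.** Let $\phi_h=\max_{z\in\mathcal Z}f_h^z$. From a clustered node, the next state under $\pi^\star$ has $\phi_{h+1}\ge1/4$ with probability at least $1/3$. Since $\phi_{H+1}=0$, the trajectory must later fall below $1/8$. Therefore

$$
\mathbb P^\star(\text{visit a clustered node})
\le24\,\mathbb E^\star\sum_h\mathbf 1\{\phi_h(s_h)\ge\tfrac18\}\big(\phi_h(s_h)-\phi_{h+1}(s_{h+1})\big)_+. \tag{5}
$$

**Step 3: charging each node to one pair.** Assign every node with $\phi_h(s)\ge1/8$ to one maximizing pair $z$. Let $\mathcal M_z$ be the set of nodes assigned to $z$. At such a node, the decrease of $\phi$ is at most the decrease of $f^z$.

Change measure using $d_h^\star\le Cd_h^{\mathsf b}$, and apply Lemma 3 to each $f^z$. Since $\sum_z|\mathcal M_z|\le SH$, the right side of (5) is at most

$$
120pC\sum_{z\in\mathcal Z}|\mathcal M_z|^{1/3}\le120pC|\mathcal Z|^{2/3}(SH)^{1/3}.
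$$

This proves both claims for $C^\star$.

**Step 4: clipped coverage.** Now let $C=C^\star_{\mathsf{clipped}}$. The inequality $d_h^\star(z)\le Cd_h^{\mathsf b}(z)$ still holds whenever $d_h^{\mathsf b}(z)<1/(SC)$. Every change of measure in the probability bound occurred where $d_h^{\mathsf b}(z)\le8p<1/(SC)$, by (4) or by Markov's inequality. That bound is unchanged.

It remains to bound the contribution to $\Lambda$ from nodes outside $\mathcal B$ with $d_h^{\mathsf b}(z)\ge1/(SC)$. There (4) gives $1/n(z)\le4pSC$, so they contribute at most $4pSCH$. They also satisfy $d_h^\star(z)\le SCd_h^{\mathsf b}(z)$, so by (4) they contribute at most $4pSC\cdot SA$. ∎

### 4.4 Proof of Theorem 1

Generate the last $B$ groups by reading successive entries from independent sequences with laws $P_z$, a standard representation (see Madhow et al., 2023). These sequences are independent of the counts $N(z)$. Proposition 1 therefore applies to their first $N(z)$ entries.

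On the event of Lemma 1, those entries are the samples that the algorithm keeps, and $\Lambda(\mathcal B,N)\le\Lambda(\mathcal B,n)$. Either sample size condition gives $\kappa\gtrsim K/L$ and $\kappa>24SC$ for its coefficient $C$. Substituting Proposition 2 into Proposition 1 completes the proof. ∎

## 5 Discussion

Time-homogeneity improves the offline rate by a factor $H/\min\{A,H\}$ under ordinary concentrability, and by $H/\min\{SA,H\}$ under clipped concentrability. The first improvement cannot hold without a burn-in cost.

We have not determined the exact burn-in exponent. For bounded $A$, our lower and upper bounds have exponents $7/6$ and $4/3$, and we do not claim that either is sharp.

The instances for Theorem 3 use a step-dependent behavior policy that the learner does not know. They also have many optimal policies, of which the data cover one. We do not know whether the same bound holds for homogeneous rewards with a unique optimal policy.

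## Appendix A. Proof of auxiliary lemmas

### A.1 Proof of Lemma 1

Let $Y$ be the number of visits to $z$ in one group. Let $n'$ be the largest integer with $\mathbb P(Y\ge n')\ge1/4$. Both $\mathbb P(Y<n(z))$ and $\mathbb P(Y>n')$ are below $1/4$. By Hoeffding's inequality, the median lies in $[n(z),n']$ except with probability $2e^{-B/8}$.

One of the last $B$ groups has at least $n'$ visits, except with probability $(3/4)^B\le e^{-B/8}$. A union bound over $z$ finishes the proof. ∎

### A.2 Proof of Lemma 2

Assume $m>\eta$, and write $\sigma^2=\mathsf{Var}_z(D)$. The variables averaged in the first step lie in $[0,m^2/2]$ and have mean $\sigma^2$. For large $c_0$, Bernstein's inequality gives

$$
|\widehat\sigma^2-\sigma^2|\le(\sigma^2+m\eta)/2
$$

except with probability $2e^{-4L}$. On this event, the second sample size is of order $c_0L(\sigma^2+m\eta)/\eta^2$. By Bernstein's inequality again, the second average is within $\eta$ of $P_zD$, except with probability $2e^{-4L}$. ∎

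### A.3 Proof of Lemma 3

Let $\bar X_h=\mathbb E[X_{h+1}\mid s_h]$ and $\xi_h=X_{h+1}-\bar X_h$. For a node $v=(h,s)$ of positive probability, put

$$
m_v=\mathbb P(s_h=s),\qquad
a_v=\mathbb E[|\xi_h|\mid s_h=s],\qquad
g_v=\mathbb E[X_h-\bar X_h\mid s_h=s].
$$

Then $\sum_vm_vg_v\le p$, and the quantity to be bounded is at most $\sum_{v\in\mathcal M}m_v(g_v+a_v/2)$.

Let $\mathcal M'\subseteq\mathcal M$ consist of the nodes where $\bar X_h\ge1/16$. At the other nodes of $\mathcal M$, we have $a_v/2\le\bar X_h\le g_v$. The quantity is thus at most

$$
2p+\frac12\sum_{v\in\mathcal M'}m_va_v. \tag{6}
$$

**Step 1: the second moment.** Since $X_{H+1}=0$,

$$
\sum_vm_va_v^2\le\sum_h\mathbb E[X_{h+1}^2-\bar X_h^2]\le\sum_h\mathbb E[X_h^2-\bar X_h^2]\le2p. \tag{7}
$$

**Step 2: a rank-weighted mean.** Let $\omega(u)=(1-u/(16p))_+$. Define $\Gamma(X)=\sup\mathbb E[X\omega(U)]$, where the supremum is over couplings with $U$ uniform on $[0,1]$. It is attained when $X$ is a nonincreasing function of $U$.

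Because $0\le\omega\le1$, we have $\Gamma(X_h)-\Gamma(\bar X_h)\le\mathbb E[X_h-\bar X_h]$. Telescoping gives

$$
\sum_h\big[\Gamma(X_{h+1})-\Gamma(\bar X_h)\big]\le p. \tag{8}
$$

Fix $h$. Order the states by decreasing $\bar X_h$, and give them consecutive subintervals of $[0,1]$ of lengths $m_v$. This coupling attains $\Gamma(\bar X_h)$. By Markov's inequality, the intervals of nodes in $\mathcal M'$ lie in $[0,16p]$, where $\omega$ is linear.

Within each such interval, assign the left part to $\{\xi_h>0\}$ and the right part to its complement. Within each part, take $U$ independent of $\xi_h$. The midpoints of the two parts differ by $m_v/2$, so the node contributes

$$
m_v\cdot\frac{a_v}{2}\cdot\frac{m_v}{32p}
$$

to $\mathbb E[\xi_h\omega(U)]$. At every other node, take $U$ conditionally independent of $\xi_h$, which contributes zero.

This coupling gives a lower bound on $\Gamma(X_{h+1})-\Gamma(\bar X_h)$. By (8),

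$$
\sum_{v\in\mathcal M'}m_v^2a_v\le64p^2. \tag{9}
$$

**Step 3: combining the bounds.** Cauchy–Schwarz, (7) and (9) give $\sum_{v\in\mathcal M'}(m_va_v)^{3/2}\le\sqrt{128p^3}$. Hölder's inequality then gives $\sum_{v\in\mathcal M'}m_va_v\le6p|\mathcal M|^{1/3}$. Substituting into (6) proves the lemma for nonempty $\mathcal M$. The empty case is trivial. ∎

## Appendix B. Proof of minimax lower bounds

Both proofs draw hidden bits independently and uniformly. A lower bound on the failure probability under this prior holds for at least one choice of the bits.

### B.1 Proof of Theorem 2

#### B.1.1 Construction of hard problem instances

**The MDPs.** There are $S_0$ working states arranged in a cycle, and an absorbing sink. Any other states are unreachable. The reward is $1$ at working states and $0$ elsewhere. At a working state, an action either advances along the cycle or fails and moves to the sink.

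Put $\Delta=1200\varepsilon/H$. A *good* action fails with probability $1/H$, and a *bad* action with probability $(1+\Delta)/H$. At each working state, $2m$ actions are grouped into $m$ couples. A hidden bit $\theta_{s,i}$ determines which action of couple $i$ is good. All other actions are bad. The parameters are:

| Part | $S_0$ | $m$ | $\rho$ | $\alpha$ |
|---|---|---|---|---|
| (a) | $S-1$ | $\min\{\lfloor A/2\rfloor,H\}$ | uniform on working states | $20/C$ |
| (b) | $\min\{S-1,H\}$ | $\min\{\lfloor A/2\rfloor,\lfloor H/S_0\rfloor\}$ | one working state | $20/(SC)$ |

Thus $mS_0\gtrsim S\bar A$ in (a), and $mS_0\gtrsim\min\{SA,H\}$ in (b).

**The dataset.** Divide the steps into $m$ consecutive blocks of length at most $\lceil H/m\rceil$. During block $i$, the behavior policy picks uniformly from couple $i$, and $\pi^\star$ picks its good action. Both use one fixed action at the sink. Let $\rho^{\mathsf b}=\alpha\rho+(1-\alpha)\delta_{\rm sink}$.

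Let $\nu_h$ be $\rho$ shifted $h-1$ positions along the cycle. Every policy avoids the sink with probability at least $(1-2/H)^H\ge1/10$. At working states, therefore,

$$
d_h^{\mathsf b}(z_h^\star(s))\ge\alpha\nu_h(s)/20,\qquad d_h^\star(s)\le\nu_h(s).
$$

The sink has behavior occupancy at least $1/2$. These bounds verify the coverage assumption in both parts.

#### B.1.2 Establishing the minimax lower bound

**Step 1: the bits remain uncertain.** The behavior policy does not depend on $\theta$. The posterior log-odds $\Xi_{s,i}$ of a bit is therefore the sum of the log-likelihood ratios $\xi$ of the transitions from its couple.

Conditionally on the past, $|\xi|\le\Delta$ and $\mathbb E\xi^2\le3\Delta^2/H$. Orient $\xi$ toward the true bit. Then $\mathbb Ee^{-\xi}=1$, so $0\le\mathbb E\xi\le\mathbb E\xi^2$.

Put $\lambda=2\log(4m)$. For small $c$, the assumption on $\varepsilon$ gives $6\lambda^2\Delta^2\le1$. Hence

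$$
\mathbb Ee^{\pm\lambda\xi}\le\exp(6\lambda^2\Delta^2/H).
$$

Let $n_0\le H$ be the number of times an episode would use this couple if it never failed. It is determined by the initial state, and $\mathbb En_0\le2\alpha H/(mS_0)$ in both parts. One episode contributes a moment generating function of at most

$$
\mathbb E\exp(6\lambda^2\Delta^2n_0/H)\le1+\frac{24\lambda^2\Delta^2\alpha}{mS_0}.
$$

For small $c$, the assumption on $K$ implies $K\le mS_0/(48\lambda\Delta^2\alpha)$. It follows that $\mathbb Ee^{\pm\lambda\Xi_{s,i}}\le e^{\lambda/2}$, and so $\mathbb P(|\Xi_{s,i}|>1)\le1/(2m)$.

For each $s$, with probability at least $1/2$ all its log-odds lie in $[-1,1]$. On this event, every action at $s$ is bad with posterior probability at least $1/4$. Consequently $\mathbb E\,\widehat\pi_h(\text{bad}\mid s)\ge1/8$.

**Step 2: the loss in value.** At step $h$, a bad action has optimality gap $(\Delta/H)V_{h+1}^\star\ge\Delta(H-h)/(3H)$, where $V_{h+1}^\star$ is evaluated at a working state. Summing the gaps along $\widehat\pi$ gives

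$$
V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)
\ge\sum_{h,s}\frac{\nu_h(s)}{10}\cdot\frac{\Delta(H-h)}{3H}\,\widehat\pi_h(\text{bad}\mid s)
=\frac{\Delta(H-1)}{60}Z.
$$

Here $Z\in[0,1]$ is a weighted average with $\mathbb EZ\ge1/8$. Thus $\mathbb P(Z\ge1/16)\ge1/15$, and on this event the loss exceeds $\varepsilon$. ∎

### B.2 Proof of Theorem 3

#### B.2.1 Construction of hard problem instances

We use the following routing theorem (Beneš, 1964; Leighton, 1992, Section 3.2). For $n$ a power of two, there is a layered directed graph with $O(\log n)$ layers of $n$ vertices and out-degree at most two, in which every bijection from the first layer to the last is realized by vertex-disjoint paths. We call it a *routing network*, and call its first and last layers the *inputs* and *outputs*.

**The MDPs.** Let $k\ge16$ be a power of two, chosen below. The MDP has an absorbing sink, a *reward line*, and $n_{\mathsf g}$ copies of a gadget. The reward line is a deterministic path of $\lfloor H/2\rfloor$ states that leads to the sink. The reward is $1$ on this line and $0$ elsewhere. Unspecified actions lead to the sink, and unused states are unreachable.

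A gadget has a left half and a right half. Each half has $2k$ states called *cells*: the *tanks* $x_0,\dots,x_k$ and the *pipe cells* $y_1,\dots,y_{k-1}$. We call $x_0$ the *base* and $x_k$ the *top*.

Each half has its own routing network with $8k$ inputs, whose vertices are states and whose edges are deterministic actions. Every cell owns four inputs and four outputs, and each output leads to its owner.

Each cell is also the root of a private binary tree of actions of depth three. The tree offers these options:

- Go to any one of the cell's four inputs.
- Play a *lottery* with parameter $q\in\{k^{-2},k^{-5}\}$. It goes to the first input with probability $q$ and to the second otherwise.
- At the left top only, go to a state called the *gate*. At the gate of gadget $g$, action $\theta_g\in\{0,1\}$ leads along a private path to the right top. The other action leads to the sink.
- At the right top only, follow a private path to the left top.
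- At the right base only, enter the reward line.

Choose the private paths so that every passage between cells takes the same number $O(\log k)$ of steps. We call this duration a *round*. A gadget has $O(k\log k)$ states and needs only two actions. The bits $\theta_g$ are the only unknown parameters of the MDP.

**Plans.** A *plan* specifies initial masses on the cells of a gadget. For each round, it specifies the mass sent from each cell to each other cell, and mass that is not sent is kept. Transfers between the halves occur only between the tops.

In the plans below, every cell has at most four destinations and four origins in a round, counting itself. The routing theorem therefore realizes each round along paths that are disjoint outside the cells and their private trees.

**The behavior plan.** Initially, every tank has mass $4$, each base has an additional mass $k^3$, and the pipe cells are empty. Put $w=2/k^2$.

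For $0\le i<k$, *call $i$* in a half connects $x_i$ to $x_{i+1}$ through that half's pipe. During the call, write $y_0=x_i$ and $y_k=x_{i+1}$. The call has three parts.

1. *Fill.* For each $u=1,\dots,k-1$, use one round. Both $x_i$ and $x_{i+1}$ send $w$ to $y_u$. In addition, $x_i$ sends $wu/k$ to $x_{i-1}$, and $x_{i+1}$ sends $w(k-u)/k$ to $x_{i+2}$.
2. *Run.* For $2k^2$ rounds, send $w$ in both directions between $y_{u-1}$ and $y_u$, for every $1\le u\le k$. In each round, $x_i$ also sends $w/k$ to $x_{i-1}$, and $x_{i+1}$ sends $w/k$ to $x_{i+2}$.
3. *Drain.* For each $u=1,\dots,k-1$, use one round. Cell $y_u$ sends $2w(k-u)/k$ to $x_i$ and $2wu/k$ to $x_{i+1}$.

Transfers to the nonexistent tanks $x_{-1}$ and $x_{k+1}$ are omitted. A call leaves the pipe empty. Its only net effect is to move

$$
\sigma=w(k-1)/2+2kw\le5/k
$$

from $x_i$ to $x_{i-1}$ and from $x_{i+1}$ to $x_{i+2}$, where these tanks exist.

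A *sweep* consists of the following, in order:

- calls $0,\dots,k-1$ in the left half;
- a crossing round, in which each top sends mass $1$ to the other;
- calls $k-1,\dots,0$ in the right half;
- a balancing round, in which $x_0$ sends $\sigma$ to $x_1$ and $x_k$ sends $\sigma$ to $x_{k-1}$, in both halves.

Over one sweep, each tank sends $\sigma$ to each neighboring tank in its half and receives the same amount back. A sweep therefore restores all masses. During it, a tank is never more than $2\sigma+w(k-1)\le12/k$ below its initial mass, and it sends at most $1$ per round. Every tank thus keeps at least $2$ in each round, and every base keeps at least $k^3+2$.

The plan performs $R=\lceil3k^3\log k\rceil$ sweeps.

**The optimal plan.** Initially, the left base has mass $k^3$ and all other cells are empty. *Downstream* means from the left base to the left top, across the gate, and on to the right base.

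- In the first $k^2$ run rounds of a call, the upstream tank sends a fraction $q$ of its mass into the pipe. Here $q=k^{-5}$ at the left base and $q=k^{-2}$ elsewhere.
- In every run round, each pipe cell sends all its mass one cell downstream. The pipe is empty when the run ends.
- In the crossing round, the left top sends all its mass to the right top.

**Lemma 4.** During the sweeps, every amount sent or kept by the optimal plan is at most the corresponding amount in the behavior plan. After $R$ sweeps, every tank except the right base holds at most $2$ in the optimal plan.

*Proof.* The left base emits at most $k^{-2}$ per round and at most $1$ per sweep.

Any other tank that plays a lottery releases the fraction $b=1-(1-k^{-2})^{k^2}\ge1/2$ of its mass in its call. Suppose it receives at most $1$ per sweep. By induction, it holds at most $1/b\le2$ before its call and releases at most $1$ during it. The left top simply passes on what it receives. Induction in the downstream direction gives these bounds at every such tank.

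Every transfer along a pipe is consequently at most $2/k^2=w$, and every crossing transfer is at most $1$. The amounts kept are at most $2$, or $k^3$ at a base. This proves domination.

Finally, the left base retains $k^3(1-k^{-5})^{k^2R}\le1$. ∎

After the sweeps, the optimal plan runs a *final phase* of $2k+1$ rounds. In each, every tank except the right base sends all its mass to the next tank downstream. All mass is then at the right base and enters the reward line. The behavior plan makes these same transfers and keeps its remaining mass in place until step $H$. The mass crossing the gate in the final phase is at most $2k+2$.

**Choice of parameters.** A sweep takes $O(k^3)$ rounds, so the reward line is reached within $O(k^6\log^2k)$ steps. Choose

$$
k\asymp\left(\frac{H}{\log^2H}\right)^{1/6}
$$

so that this takes at most $H/2$ steps. Since $S\ge H$ and $H$ is large, there is room for $n_{\mathsf g}\asymp S/(k\log k)$ gadgets.

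**The optimal policy.** Fix routes for each round of the behavior plan. When a tank plays a lottery, assign its first input to the route into the pipe, and its second to the route back to itself. Since routes are disjoint, a deterministic Markov policy implements the optimal plan, playing $\theta_g$ at the gate.

From a left base, this policy collects $\lfloor H/2\rfloor$ almost surely, which is the largest possible return. Its actions are therefore optimal at every node it reaches. Extend it optimally elsewhere to obtain $\pi^\star$.

**The behavior policy.** By Lemma 4, the difference between the two plans is nonnegative, so it is itself a plan. Implement it along the same routes, without lotteries, and add the state-action flow of $\pi^\star$.

The sum $F_h(s,a)$ satisfies the flow equations of the MDP. It is therefore the occupancy measure of the Markov policy $\pi_h^{\mathsf b}(a\mid s)\propto F_h(s,a)$, and it dominates the flow of $\pi^\star$. Since trees are private and routes are disjoint, the cell-to-cell transition probabilities of $\pi^{\mathsf b}$ are exactly the proportions in the behavior plan. This policy depends on $\theta$ only at the gates.

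**The dataset.** Put $\alpha=20\varepsilon/H\le1/3$. Let $\rho$ assign $\alpha/n_{\mathsf g}$ to each left base and the rest to the sink. To define $\rho^{\mathsf b}$, multiply the initial masses of the behavior plan by

$$
\zeta=\frac{\alpha}{Cn_{\mathsf g}k^3}
$$

and put the rest at the sink. Both policies use one fixed action there.

The gadgets receive total initial mass at most $3\alpha/C\le1/2$. Hence $d_h^\star\le Cd_h^{\mathsf b}$ at the sink. The same inequality holds elsewhere by domination, so $C^\star\le C$.

#### B.2.2 Establishing the minimax lower bound

**Step 1: few episodes reach a gate.** We work with the unscaled masses of one gadget. In either half, give tank $x_i$ height $ik$. During call $i$, give pipe cell $y_u$ height $ik+u$. This is unambiguous because pipes are empty between calls.

During the sweeps, the height has zero conditional drift at every cell other than a base or a top:

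- In a fill round, the drift from $x_i$, weighted by mass, is $wu-k(wu/k)=0$. The calculation at $x_{i+1}$ is symmetric.
- In a run round, pipe cells move symmetrically. Each of the two tanks offsets a transfer of mass $w$ over distance $1$ by one of mass $w/k$ over distance $k$.
- In a drain round, the weighted drift from $y_u$ is $-u\cdot2w(k-u)/k+(k-u)\cdot2wu/k=0$.
- In crossing and balancing rounds, only bases and tops send mass.

The total weighted drift from one base in one sweep is

$$
\sum_{u=1}^{k-1}wu+2k^2w+k\sigma\le1+4+5=10.
$$

The initial sum of mass times height is at most $8k^3$. Stop each trajectory when it first reaches a top, at height $k^2$. Heights are nonnegative, so optional stopping bounds the mass of trajectories that reach a top during the sweeps by

$$
\frac{8k^3+20R}{k^2}\lesssim k\log k.
$$

Any other trajectory that visits the gate does so in the final phase, and these have mass at most $2k+2$. After scaling, one episode visits a given gate with probability at most a constant times

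$$
\zeta k\log k\asymp\frac{\alpha\log^2k}{SCk}\asymp\frac{\varepsilon\log^{7/3}H}{SCH^{7/6}}.
$$

For small $c$, each gate is therefore absent from all $K$ episodes with probability at least $1/2$.

**Step 2: the loss in value.** A dataset that avoids gate $g$ has the same likelihood under both values of $\theta_g$. Given such a dataset, $\theta_g$ is uniform.

Let $q_g(b)$ be the probability that $\widehat\pi$, started at the left base of gadget $g$, reaches the gate and plays $b$ on its first visit. Given $\widehat\pi$, these numbers do not depend on $\theta$, and $q_g(0)+q_g(1)\le1$. The return is zero unless this first action is $\theta_g$. Hence

$$
V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\ge\alpha\lfloor H/2\rfloor Z,
\qquad
Z=\frac1{n_{\mathsf g}}\sum_g\big(1-q_g(\theta_g)\big).
$$

By Step 1, $\mathbb EZ\ge1/4$. Since $Z\le1$, we have $\mathbb P(Z\ge1/8)\ge1/7$. On this event, the loss is at least $\alpha\lfloor H/2\rfloor/8>\varepsilon$. ∎
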